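# Nonadaptive group testing with lies: Comparison theorems for optimal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leading term of the probabilistic upper bounds for nonadaptive group testing is unaffected by a fixed number of lies. We ask whether optimal algorithms, whose length is unknown, have the same property. A test reports the number of target elements it contains, truncated at $K$. The number $t$ of target elements is fixed, the number $n$ of elements tends to infinity, and $\beta\ln n$ lies are allowed.

For every fixed $K$, including the binary and multiaccess models, the ratio of the optimal leading constants with and without lies tends to 1 as $t\to\infty$ through a set of density one, even for $\beta=t/\ln^2t$. There are no exceptional $t$ if the number of target elements is only known to be at most $t$, $\ln^3t\ll K\ll\sqrt t/\ln t$ and $\beta\ll t/(K\ln^2t)$. In the additive model, $o(\ln n)$ lies leave the constant unchanged for each $t$. In contrast, for every finite $K$ there are restricted families of target sets of bounded size for which a fixed number $L$ of lies multiplies the optimal length by almost $2L+1$, the largest possible factor. Exact equality of the constants for an individual $t>K$ remains open.

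*Key words:* Group testing, Searching with lies, Optimal algorithms, Multiaccess channel, Probabilistic method.

*AMS classification:* 05D40, 62K05, 94B65.

## 1 Introduction

A set $\mathbf X$ of $n$ elements contains an unknown target set $T$, of size either exactly $t$ or at most $t$. A test is a subset $X\subseteq\mathbf X$, and its result is

$$f(X,T)=\min\{K,|X\cap T|\}.\tag{1}$$

The values $K=1$, $2$ and $\infty$ give the *binary*, *multiaccess channel* and *additive* models. An algorithm is a list of tests fixed in advance. It is $L$-lie separating if it determines $T$ whenever at most $L$ results are wrong. Let $N_L^*$ be the least length of such an algorithm. We place no restriction on the sizes of the tests.

For exactly $t$ target elements and fixed $t$ and $L$, Zhigljavsky (2010) derived upper bounds of the form

$$N_L^*\le C_t\Big(\ln n+\frac{2L}{t+1}\ln\ln n\Big)+O(1),$$

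in which $C_t$ does not involve $L$. This describes the cost of lies for random algorithms. An optimal algorithm might owe its advantage to a structure which a single lie destroys. The aim of this paper is to compare $N_L^*$ with $N_0^*$ directly, without knowing either of them. Set

$$C_K(t,\beta)=\limsup_{n\to\infty}\frac{N^*_{\lfloor\beta\ln n\rfloor}}{\ln n},\qquad C_K(t,0+)=\lim_{\beta\downarrow0}C_K(t,\beta).$$

For any $L=o(\ln n)$, the optimal leading constant lies between $C_K(t,0)$ and $C_K(t,0+)$.

The main results are Theorems 4 and 5 in Section 4. They give conditions under which

$$C_K(t,\beta)/C_K(t,0)\to1\qquad(t\to\infty).\tag{2}$$

- If $K$ is fixed and $\beta\le t/\ln^2t$, then (2) holds along a set of $t$ of density one. If $\beta$ is also fixed, the ratio exceeds $1+\varepsilon$ for only $O_{K,\beta,\varepsilon}(\ln\tau\ln\ln\tau)$ values $t\in(\tau,2\tau]$.
- If $|T|\le t$ is all that is known, $K/\ln^3t\to\infty$, $K=o(\sqrt t/\ln t)$ and $\beta=o(t/(K\ln^2t))$, then (2) holds without exceptions.

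The range of $\beta$ is best possible up to logarithmic factors, since for $K\le\sqrt t$ the ratio tends to infinity when $\beta K/t\to\infty$. In the additive model we have the exact equality $C_\infty(t,0+)=C_\infty(t,0)$ for every $t$. We do not prove this equality for any $t>K$, and we do not treat $K$ between about $\sqrt t/\ln t$ and $t$.

For finite $K$, no argument that works for all families of possible target sets can give (2). Theorem 3 provides families of target sets of bounded size for which $N_0^*$ has order $\ln n$ and yet $N_L^*\ge(2L+1-\varepsilon)N_0^*$. For these families, repeating every test $2L+1$ times is essentially the best protection.

In the binary model, $C_1(t,\beta)$ is known to lie between constant multiples of $t^2/\ln t+t\beta$ and $t^2+t\beta$; see D'yachkov and Rykov (1982), D'yachkov, Rykov and Rashad (1989) and Cheraghchi (2013). These estimates determine the ratio in (2) only up to a factor of order $\ln t$. Bounds with logarithmic gaps for tests of limited capacity are given by Klonowski, Kowalski and Pająk (2021). Random algorithms with lies are studied further by Noonan and Zhigljavsky (2021), and restricted families of targets by Gonen, Langberg and Sprintson (2022). We know of no earlier result of the form (2) for $K<t$.

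Several tools are borrowed. Trading one target element for one error is a familiar device for disjunct matrices, see Du and Hwang (2006). Lemma 3 is a version of the own-subset argument of Erdős, Frankl and Füredi (1985) and Füredi (1996). Our packings are a weighted form of the intersection condition of Kautz and Singleton (1964). Theorem 2 adapts a construction of Erdoğan, Maringer and Polyanskii (2022).

In Section 2 we show that a large number of lies can be exchanged for a few additional target elements. Section 3 deals with arbitrary families of target sets. Section 4 contains the main results and their particular cases.

## 2 General comparison theorem

### 2.1 Search problems and notation

The *target field* $\mathcal T$ is the family of possible target sets. Outside Section 3 it is either $\mathcal P_n^t$, the family of all $t$-sets, or $\mathcal P_n^{\le t}$, the family of all sets of size at most $t$. The same type of field is used on both sides of any inequality.

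A test $X$ *separates* $T$ and $T'$ if $f(X,T)\ne f(X,T')$. An algorithm $X_1,\dots,X_N$ is $L$-lie separating if and only if every two distinct targets are separated by at least $2L+1$ tests. We write $I_x=\{i:x\in X_i\}$ and often identify a test with its index. A set $V$ *saturates* $X$ if $|X\cap V|\ge K$.

Let $V$ be disjoint from $T\cup T'$. A test cannot separate $T\cup V$ and $T'\cup V$ if it is saturated by $V$, or if it fails to separate $T$ and $T'$. In particular, for $n\ge2t$, a separating algorithm for $\mathcal P_n^t$ separates any two distinct sets of equal size at most $t$. It follows that $C_K(t,0)$ is nondecreasing in $t$ for both fields.

For $K\le t$ we use the notation

$$\sigma=\frac tK,\qquad\kappa=\frac1{40\ln 2t},\qquad k=\lfloor\kappa\ln n\rfloor,\qquad E_j=\frac{\sigma t}{j}+\sigma j\kappa .$$

Constants implied by $O(\cdot)$ are absolute unless stated otherwise, and $n$ is large in terms of all fixed parameters.

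An algorithm is a *$\rho$-packing* if there are probability distributions $\omega_x$ on the sets $I_x$ such that

$$\omega_x(I_y)\le1/\rho\qquad\text{for all }y\neq x .$$

Let $P(\rho)$ be the upper limit, as $n\to\infty$, of the least length of a $\rho$-packing divided by $\ln n$. This function is nondecreasing.

Deleting elements preserves both separation and the packing property. Hence a construction which retains a fixed fraction of the elements loses nothing in the leading constant. One which retains $n^\alpha$ elements loses a factor of at most $1/\alpha$.

Finally, if $y_0,\dots,y_u$ are exchangeable random elements, then for every test $X$

$$\Pr\{y_0\in X\text{ and fewer than }K\text{ of }y_1,\dots,y_u\text{ are in }X\}\le\frac K{u+1}.\tag{3}$$

Indeed, at most $K$ of the $u+1$ indices can play the role of $0$ in this event at the same time.

### 2.2 Auxiliary results

A *random $q$-partition* puts each element independently into one of $q$ equally likely cells, and uses the cells as $q$ tests.

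**Lemma 1.** *For $\rho\ge1$ we have $P(\rho)\le18\rho^2$. Consequently, $C_K(t,0)\le18(t+1)^2$ for every $K$.*

**Proof.** Take $w=\lceil2\rho\ln n\rceil$ independent random $q$-partitions with $q=\lceil8\rho\rceil\le9\rho$, and let $\omega_x$ be uniform. Two given elements share at least $w/\rho$ cells with probability at most $(e/8)^{w/\rho}<n^{-2}$. So a $\rho$-packing of length $qw$ exists.

In a $(t+1)$-packing, if $x\in T\setminus T'$, then $\omega_x(\bigcup_{y\in T'}I_y)<1$. Thus some test contains $x$ and misses $T'$. $\square$

**Lemma 2.** *Let $1\le j\le\sigma$ be an integer and $L\ge0$. There is an algorithm of length $O(\sigma tj^{-1}\ln n+\sigma L)$ in which any $T,T'\in\mathcal P_n^{\le t}$ with $|T\triangle T'|>j$ are separated by at least $2L+1$ tests.*

**Proof.** Put $r=\lceil j/2\rceil$ and $q=\lceil32\sigma\rceil$. By symmetry we may choose $R\subseteq T\setminus T'$ with $|R|=r$. Consider one random $q$-partition and condition on the cells of all elements outside $R$. Call a cell $X$ deficient if $f(X,T\setminus R)<f(X,T')$.

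Suppose that no cell separates $T$ and $T'$. Then every deficient cell receives an element of $R$, so there are at most $r$ deficient cells. Moreover, each element of $R$ falls into a deficient cell or into one of the at most $\sigma$ cells saturated by $T\setminus R$. The partition therefore fails to separate the pair with probability at most $((\sigma+r)/q)^r\le16^{-r}$.

Take $M=4L+\lceil4tr^{-1}\log_2n\rceil$ independent partitions. At least half of them fail with probability at most $2^M16^{-rM/2}\le2^{-rM}\le n^{-4t}$. There are fewer than $n^{4t}$ pairs. Hence, for some choice, every pair in question is separated in more than $M/2>2L$ partitions. $\square$

Given an algorithm, call an element $x$ *rich* if $|\bigcap_{i\in S}X_i|\ge3t$ for every $S\subseteq I_x$ with $|S|\le k$.

**Lemma 3.** *Let $K\le t$, and consider an algorithm of length $N\le500t^2\ln n$.*

*(a) All but at most $3t\sqrt n$ elements are rich.*

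*(b) Let $x$ be rich, $W\subseteq I_x$ and $F\subseteq\mathbf X$ with $|F|\le2t$. Then some $V\subseteq\mathbf X\setminus F$ with $|V|\le K\lceil|W|/k\rceil$ saturates all tests in $W$.*

**Proof.** The number of sets of at most $k$ tests does not exceed

$$\Big(\frac{500et^2\ln n}{k}\Big)^k\le(55000\,t^2\ln2t)^k\le(2t)^{20k}\le\sqrt n .$$

Each of these sets prevents fewer than $3t$ elements from being rich. This gives (a). For (b), cut $W$ into $\lceil|W|/k\rceil$ pieces of size at most $k$. For each piece choose $K$ elements outside $F$ which belong to all of its tests. $\square$

### 2.3 Comparison theorem

**Theorem 1.** (Exchange of lies for target elements) *For either target field the following inequalities hold.*

*(a) For every $t\ge1$,*
$$C_1(t,\kappa/3)\le C_1(t+3,0).$$

*(b) For all integers $K\ge1$ and $1\le j\le t/K$,*
$$C_K(t,j\kappa/3)\le C_K(t+2jK,0)+O(E_j).$$

**Proof.** Let $t'=t+3$ in case (a) and $t'=t+2jK$ in case (b). Take an optimal 0-lie algorithm for the parameter $t'$. Since $t'\le4t$, Lemma 1 shows that Lemma 3 applies. We shall use this algorithm to search for targets made of rich elements. Let $T\ne T'$ be two such targets for the parameter $t$, and let $W$ be the set of tests which separate them.

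Each test in $W$ contains an element of $T\triangle T'$. Assign it to one such element $x$, and let $W_x$ be the set of tests assigned to $x$. Lemma 3(b) gives a set $V$, disjoint from $T\cup T'$, which saturates all of $W$ and satisfies

$$|V|\le K\sum_{x\in T\triangle T'}\lceil|W_x|/k\rceil .$$

No test separates $T\cup V$ and $T'\cup V$. Hence $|V|>t'-t$.

(b) If $|T\triangle T'|\le j$ and $|W|\le jk$, then $|V|\le2jK$, a contradiction. So pairs with $|T\triangle T'|\le j$ are separated by more than $jk$ tests. For $L=\lfloor(j\kappa/3)\ln n\rfloor$ we have $jk\ge2L$. Adding the tests of Lemma 2 deals with all other pairs, at a cost of $O(E_j\ln n)$.

(a) It suffices to show that $|W|>k$. Suppose not. If $|T\triangle T'|\le2$, then $|V|\le2$, a contradiction. Otherwise, by symmetry, there are distinct $x,y\in T\setminus T'$. The tests which contain $x$ and miss $T'$ lie in $W$, and the same holds for $y$. By Lemma 3(b), all these tests are saturated by a set $V'$ of at most two elements outside $T\cup T'$. Then $T'\cup V'\cup\{x\}$ and $T'\cup V'\cup\{y\}$ have equal size at most $t+3$ and are not separated, again a contradiction. $\square$

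Note that the proof uses the freedom to add elements to a target set. The next section shows that some such freedom is needed.

## 3 Arbitrary target fields

In this section $\mathcal T$ is any subfamily of $\mathcal P_n^{\le t}$. Repetition of tests always gives $N_L^*\le(2L+1)N_0^*$.

### 3.1 Additive model

Erdoğan, Maringer and Polyanskii (2022, Theorem 2) protect a coin-weighing scheme by testing the binary digits of Reed–Solomon check symbols. With a random linear code over a small field, the same idea applies to an optimal algorithm for any $\mathcal T$.

**Theorem 2.** *Let $K=\infty$, $\mathcal T\subseteq\mathcal P_n^{\le t}$ and $1\le L\le N_0^*/2$. Then*
$$N_L^*\le N_0^*+O\big(L\ln(2tN_0^*/L)\big).$$

**Proof.** Take an optimal 0-lie algorithm, of length $N=N_0^*$, and a prime $p$ with $\max\{t,4\}<p\le2\max\{t,4\}$. Let $H$ be a uniformly random $r\times N$ matrix over $\mathbb F_p$. For $v\ne0$, the vector $Hv$ has at most $2L$ nonzero entries with probability at most $2^rp^{2L-r}\le p^{2L-r/2}$. At most $(eNp/2L)^{2L}$ vectors $v$ have at most $2L$ nonzero entries. Let $r$ be the least integer exceeding $8L+4L\log_p(eN/2L)$. We can then fix $H$ so that $Hv$ has more than $2L$ nonzero entries for every such $v\ne0$.

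Let $a_x$ be the indicator vector of $I_x$, and regard the entries of $Ha_x$ as integers from $0$ to $p-1$. For each row $l$ and each binary digit $b$, add the test $X_{l,b}$ consisting of those $x$ for which digit $b$ of $(Ha_x)_l$ is 1. This adds $r\lceil\log_2p\rceil=O(L\ln(2tN/L))$ tests. If $F_T$ is the vector of the original results, then

$$\sum_b2^bf(X_{l,b},T)\equiv(HF_T)_l\pmod p .$$

For distinct targets, $v=F_T-F_{T'}$ is nonzero and its entries lie in $[-t,t]$. Its support is therefore unchanged modulo $p$. Either $v$ has more than $2L$ nonzero entries, or $Hv$ does. In the second case each of these entries yields a different separating test among the new ones. $\square$

### 3.2 Models with saturation

We need the two-point inequality of Talagrand (1995, Theorem 3.1.1). Let $\mathcal H$ be an event of positive probability in a finite product probability space. Let $d(\xi)$ be the minimum, over $\eta,\eta'\in\mathcal H$, of the number of coordinates $i$ with $\xi_i\notin\{\eta_i,\eta_i'\}$. Then $\mathbb E\,2^{d(\xi)}\le\Pr(\mathcal H)^{-2}$. Its use for subadditive functions, as below, is standard; see Schechtman (2003).

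**Lemma 4.** *Let $\mathcal H$ be a family of subsets of a finite set $G$ which contains all singletons, and let $m\ge1$ be an integer. Let $\Sigma$ contain each point of $G$ independently with probability $1/m$. If $\Pr\{\Sigma\in\mathcal H\}\ge1/2$, then $G$ is covered by at most $4m$ members of $\mathcal H$.*

**Proof.** Let $\chi(S)$ be the least number of members of $\mathcal H$ covering $S$. Identifying sets with their indicator vectors, we have $\chi(\Sigma)\le2+d(\Sigma)$. The inequalities of Talagrand and Jensen give $\mathbb E\,d(\Sigma)\le2$, so $\mathbb E\,\chi(\Sigma)\le4$. Now split $G$ at random into $m$ classes. Each class is distributed as $\Sigma$, and $\chi$ is subadditive. Hence $\chi(G)\le4m$. $\square$

**Theorem 3.** *Fix a finite $K$, an integer $L\ge1$ and $\varepsilon>0$. For every sufficiently large fixed $t$ there are target fields $\mathcal T\subseteq\mathcal P_n^{\le t}$, for an unbounded sequence of values of $n$, such that $N_0^*$ has order $\ln n$ and*
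$$N_L^*\ge(2L+1-\varepsilon)N_0^* .$$

**Proof.** Put $q=\lceil t^{3/2}\rceil$ and $Q=\{1,\dots,q\}^w$. Throughout, $o(1)$ refers to $w\to\infty$. For $x\in Q$ and $B\subseteq Q$, call the pair $(x,B)$ admissible if $|B|\le t-2$ and there is a coordinate $i$ such that $y_i\ne x_i$ for all $y\in B$.

The elements of the search problem are the words of $Q$, together with one label $z_{x,B}$ for each admissible pair. The targets are the sets

$$B\cup\{z_{x,B}\}\qquad\text{and}\qquad B\cup\{x,z_{x,B}\}.$$

The $qw$ tests $\{y\in Q:y_i=a\}$ separate the two targets with a given label. There are at most $(q+1)^{tw}$ labels, and testing the binary digits of their serial numbers separates targets with different labels. Thus

$$N_0^*\le qw+tw\log_2(q+1)+1 .\tag{4}$$

Now take an $L$-lie separating algorithm of length $N\le(2L+1)qw$, if there is one, and delete the labels from its tests. It has the following property.

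(∗) For every admissible $(x,B)$, at least $2L+1$ tests contain $x$ and are not saturated by $B$.

*Step 1: removal of large tests.* Let $p_j=|X_j|/q^w$, and let $h(p)\le p\ln(e/p)$ be the binary entropy in nats. Draw $u=\lfloor t/2\rfloor$ independent uniform words. Let $J$ be the set of tests containing fewer than $K$ of these words, counted with multiplicity. By (3), $p_j\Pr\{j\in J\}\le2K/t$. Considering $p_j\ge1/t$ and $p_j<1/t$ separately, we get $h(p_j)\Pr\{j\in J\}\le2K\ln(et)/t$. By Markov's inequality, for large $w$ we can fix a set $U$ of $u$ distinct words for which

$$\sum_{j\in J}h(p_j)\le\frac{4KN\ln(et)}{t}.\tag{5}$$

*Step 2: three types of positions.* A position is a pair $(x,i)$ with $x\in Q$ and $1\le i\le w$. Call a set of tests *harmless* for $(x,i)$ if at least $K$ words $y$ with $y_i\ne x_i$ belong to all of its tests. Subsets of harmless sets are harmless. Let $G=J\cap I_x$, and let $G_0$ consist of those $j\in G$ for which $\{j\}$ is not harmless. The position has

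- type 1 if $x_i=y_i$ for some $y\in U$;
- type 2 if it is not of type 1 and $|G_0|\ge2L+1$;
- type 3 otherwise.

Let $\phi_1,\phi_2,\phi_3$ be the proportions of the three types. Clearly $\phi_1\le t/q$.

For $Z\subseteq Q$, let $D(Z,x)$ be the number of coordinates $i$ for which fewer than $K$ words $y\in Z$ have $y_i\neq x_i$. Fewer than $Kw$ words of $Z$ differ from $x$ in one of these coordinates. Hence

$$|Z|\le q^{w-D(Z,x)}+Kw .\tag{6}$$

*Step 3: positions of type 2.* For a nonempty test $X_j$ put $d=\max_{x\in X_j}D(X_j,x)$. By (6), the number of positions with $j\in G_0$ is at most $d|X_j|\le q^{w-1}+Kw^2$. Summing over $j$, we obtain

$$\phi_2\le\frac{N}{(2L+1)qw}+o(1).$$

*Step 4: positions of type 3.* Put $m=\lfloor t/(10K)\rfloor\ge t/(20K)$. For a position of type 3, the set $G\setminus G_0$ cannot be covered by $4m$ harmless sets. Indeed, otherwise we could add to $U$ the $K$ words supplied by each of these sets. This would give an admissible pair $(x,B)$, as $|B|\le0.9t\le t-2$. Only tests in $G_0$ could then contain $x$ without being saturated by $B$, contrary to (∗).

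Let $\Sigma$ contain each test of $J$ independently with probability $1/m$. By Lemma 4, applied to $G\setminus G_0$, the set $\Sigma\cap I_x$ fails to be harmless with probability at least $1/2$.

Let $Z_x$ be the set of words which lie in exactly the same tests of $\Sigma$ as $x$. If $\Sigma\cap I_x$ is not harmless for $(x,i)$, then $i$ is counted by $D(Z_x,x)$. For a uniform word $x$, independent of $\Sigma$, it follows that $\mathbb E\,D(Z_x,x)\ge\phi_3w/2$. On the other hand, (6) gives

$$D(Z_x,x)\ln q\le\ln(q^w/|Z_x|)+\ln(Kw+1).$$

For fixed $\Sigma$, the mean of $\ln(q^w/|Z_x|)$ is the entropy of the membership pattern of $x$ in the tests of $\Sigma$. This is at most $\sum_{j\in\Sigma}h(p_j)$. Averaging over $\Sigma$ and using (5) and $\ln(et)\le\ln q$, we get

$$\phi_3\le\frac{160K^2N}{t^2w}+o(1)\le\frac{160K^2(2L+1)q}{t^2}+o(1).$$

Since $\phi_1+\phi_2+\phi_3=1$, we conclude that

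$$N_L^*\ge(2L+1)qw\Big(1-\frac tq-\frac{160K^2(2L+1)q}{t^2}-o(1)\Big).$$

This also holds if no algorithm of length at most $(2L+1)qw$ exists. As $q=\lceil t^{3/2}\rceil$, comparison with (4) proves the required inequality for large $t$. Finally, $N_0^*\ge N_L^*/(2L+1)$, so both $N_0^*$ and $\ln n$ have order $w$. $\square$

## 4 Asymptotic bounds

We return to the fields $\mathcal P_n^t$ and $\mathcal P_n^{\le t}$.

### 4.1 Order of the optimal constants

**Lemma 5.** *For every integer $1\le j\le\sigma$,*
$$C_K(t,j\kappa/3)\le P(\sigma+2j+1)+O(E_j).$$

**Proof.** Take a shortest $\rho$-packing with $\rho=\sigma+2j+1\le4t$. By Lemma 1 we may apply Lemma 3 and restrict the targets to rich elements. Let $|T\triangle T'|\le j$ and $x\in T\setminus T'$. Let $W\subseteq I_x$ consist of the tests which contain no other element of $T\triangle T'$ and are not saturated by $T\cap T'$. All of them separate $T$ and $T'$, and

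$$\omega_x(W)\ge1-\frac j\rho-\frac1K\sum_{y\in T\cap T'}\omega_x(I_y)\ge1-\frac{j+\sigma}{\rho}=\frac{j+1}\rho .$$

As $x$ is rich, any set of at most $k$ tests in $I_x$ lies in some $I_y$ with $y\ne x$. Such a set has mass at most $1/\rho$. Hence $|W|>jk$. The remaining pairs are handled by Lemma 2, as in Theorem 1(b). $\square$

The next estimates are of the same kind as those cited in the introduction. We include a proof in order to have them uniformly in $K$.

**Lemma 6.** *Let $K\le t$. Then $C_K(t,0)=O(\sigma^2+t)$ and $C_K(t,\beta)\ge\beta\sigma$. If $\sigma\ge12$, then also*
$$C_K(t,0)\ge\kappa\sigma^2/32.\tag{7}$$

**Proof.** The first bound follows from Lemmas 1 and 5 with $j=\lfloor\sigma\rfloor$.

For the second, choose a uniform $(t-1)$-set $U$ and two further random elements $x\neq y$. By (3), a given test separates $U\cup\{x\}$ and $U\cup\{y\}$ with probability at most $2/\sigma$. Thus $2L+1\le2N_L^*/\sigma$.

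To prove (7), take an optimal 0-lie algorithm, of length $N$. By (3), there is a set $U$ of size $\lfloor t/2\rfloor$ such that the elements outside $U$ lie, on average, in at most $2N/\sigma$ tests not saturated by $U$. At least half of them lie in at most $4N/\sigma$ such tests. By Lemma 3 we can choose two rich elements $x,y$ with this property. We can then saturate these tests by a set $V$ which avoids $x$ and $y$ and has size at most $2K\lceil4N/(\sigma k)\rceil$.

The sets $U\cup V\cup\{x\}$ and $U\cup V\cup\{y\}$ are not separated, so $|V|>t/2-1$. Hence $4N/(\sigma k)>\sigma/4-3/2\ge\sigma/8$. $\square$

For $\sigma\ge12$ it follows that

$$\frac{E_j}{C_K(t,0)}\le32\Big(\frac K{j\kappa}+\frac j\sigma\Big).\tag{8}$$

Lemma 6 also shows that the ratio in (2) tends to infinity if $K\le\sqrt t$ and $\beta/\sigma\to\infty$.

### 4.2 Almost all values of $t$

**Theorem 4.** *Consider either target field. Let $K\ge1$ and $\tau\ge16$ be integers, $\beta\ge0$ and $0<\varepsilon\le1$. The number of $t\in(\tau,2\tau]$ for which*
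$$C_K(t,\beta)>(1+\varepsilon)\,C_K(t,0)$$
*is $O\big(\varepsilon^{-2}K(K+\varepsilon\beta)\ln\tau\ln\ln\tau\big)$.*

**Proof.** Let $A\ge180$ be a large and $a\le1/12$ a small positive absolute constant. Put

$$j=\lceil A(\beta+K/\varepsilon)\ln\tau\rceil,\qquad m=2jK .$$

It suffices to bound the number of exceptional $t$ by $O(\varepsilon^{-1}m\ln\ln\tau)$. This is trivial if $jK>a\varepsilon\tau$, so assume the opposite. Then $K\le\sqrt\tau$ and $m\le\tau$. For $\tau\le t\le2\tau$ we also have $\sigma\ge12$ and $j/\sigma\le a\varepsilon$.

In this range $\kappa\ge1/(60\ln\tau)$. Therefore $j\kappa/3\ge\beta$ and $K/(j\kappa)\le60\varepsilon/A$. For suitable $A$ and $a$, Theorem 1(b) and (8) give

$$C_K(t,\beta)\le C_K(t+m,0)+\tfrac\varepsilon2\,C_K(t,0).$$

Every exceptional $t$ thus satisfies $C_K(t+m,0)>(1+\varepsilon/2)C_K(t,0)$. By monotonicity, telescoping and Lemma 6,

$$\sum_{t=\tau+1}^{2\tau}\ln\frac{C_K(t+m,0)}{C_K(t,0)}\le m\ln\frac{C_K(3\tau,0)}{C_K(\tau,0)}=O(m\ln\ln\tau).$$

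All terms of the sum are nonnegative, and each exceptional $t$ contributes at least $\ln(1+\varepsilon/2)\ge\varepsilon/3$. $\square$

**Corollary 1.** *Let $K$ be fixed, and consider either target field.*

*(a) Relation (2) holds with $\beta=t/\ln^2t$ along a set of $t$ of density one.*

*(b) If $C_K(t,0)$ is asymptotic to a regularly varying function of $t$, then (2) holds along all $t$ for any $\beta=o(t/\ln t)$.*

**Proof.** (a) Apply Theorem 4 with $\beta=2\tau/\ln^2\tau$. For each $\varepsilon$ the exceptional set has density zero. Letting $\varepsilon$ decrease sufficiently slowly gives a single set of density one.

(b) Choose $j=o(t)$ with $j\kappa\to\infty$ and $j\kappa/3\ge\beta$. Regular variation gives $C_K(t+2jK,0)\sim C_K(t,0)$. Now apply Theorem 1(b) and (8). $\square$

For example, if the optimal constant without lies is asymptotic to $ct^2$ or to $ct^2/\ln t$, then the same formula holds with $o(t/\ln t)\cdot\ln n$ lies.

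### 4.3 All values of $t$

To remove the exceptional set, one has to exclude jumps of $C_K(t,0)$ as a function of $t$. We do this for large $K$. We first show that every separating algorithm is nearly a $\sigma$-packing, and then that $P(\rho)$ has no large jumps. The first step uses linear programming duality and the randomized rounding of Raghavan and Thompson (1987).

**Lemma 7.** *Let the target field be $\mathcal P_n^{\le t}$, with $t$ exceeding an absolute constant. Suppose that $K\le\sqrt t$ and $\delta=4\sqrt{(\ln t)/K}\le1/4$. Then*
$$P\big((1-3\delta)\sigma\big)\le C_K(t,0).$$

**Proof.** Take an optimal 0-lie algorithm, of length $N$, and a rich element $x$. Note that $I_x\neq\emptyset$. Put $t_1=\lfloor(1-\delta)t\rfloor$. Let $\mathcal U$ be the set of vectors $(u_y)_{y\ne x}$ with $0\le u_y\le1$ and $\sum_yu_y\le t_1$. We claim that no $u\in\mathcal U$ satisfies

$$\sum_{y\in X_i\setminus\{x\}}u_y\ge(1+\delta)K\qquad\text{for all }i\in I_x .\tag{9}$$

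Suppose that $u$ satisfies (9). Form a set $U$ by including each $y\ne x$ independently with probability $u_y$. Let $W\subseteq I_x$ be the set of tests which $U$ does not saturate. By the Chernoff bound, each $i\in I_x$ lies in $W$ with probability at most $e^{-\delta^2K/4}=t^{-4}$. Since $N/k=O(t^2\ln t)$ and $\delta t\ge4t^{3/4}$,

$$\mathbb E\big(|U|+K\lceil|W|/k\rceil\big)\le t_1+K+\frac{KN}{kt^4}\le t_1+K+1\le t-1 .$$

By Lemma 3(b), some set $B$ of at most $t-1$ elements, with $x\notin B$, saturates all of $I_x$. Then $B$ and $B\cup\{x\}$ are not separated. This contradiction proves the claim.

By the minimax theorem, there is now a distribution $\omega_x$ on $I_x$ such that

$$\sum_{y\ne x}u_y\,\omega_x(I_y)<(1+\delta)K\qquad\text{for all }u\in\mathcal U .$$

Consequently, fewer than $t_1$ elements $y\neq x$ have $\omega_x(I_y)\ge(1+\delta)K/t_1$. Join $x$ to the rich elements among them, and do this for every rich $x$. The resulting graph has average degree at most $2(t-1)$. It therefore has an independent set containing at least a fraction $1/(2t)$ of the rich elements.

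On this set the algorithm is a $\rho$-packing with

$$\rho=\frac{t_1}{(1+\delta)K}\ge\frac{1-2\delta}{1+\delta}\,\sigma\ge(1-3\delta)\sigma.\qquad\square$$

The next lemma is a weighted form of the shortening of a code. The tests to be fixed are chosen according to the dual weights.

**Lemma 8.** *If $\rho\ge2$, $\theta\ge1/\rho$ and $1000\,\theta\ln\rho<1$, then*
$$P\big((1+\theta/2)\rho\big)\le\frac{P(\rho)}{1-1000\,\theta\ln\rho}.$$

**Proof.** Take a shortest $\rho$-packing. Its length satisfies $N\le19\rho^2\ln n$ by Lemma 1. Call a test light if $|X_i|\le4n/\rho$. For every $x$,

$$\sum_i\omega_x(i)\frac{|X_i|}n=\frac1n\sum_y\omega_x(I_y)\le\frac1\rho+\frac1n\le\frac2\rho .$$

So the light tests carry at least half of the mass of $\omega_x$. On average an element lies in at most $4N/\rho$ light tests. Hence at least $n/2$ elements lie in at most $8N/\rho$ of them.

Put $s=\lceil16\theta N/\rho^2\rceil$. For each of these elements, let $S_x$ consist of the $s$ light tests in $I_x$ of largest $\omega_x$-mass, or of all of them if there are fewer than $s$. Then

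$$\omega_x(S_x)\ge\min\Big\{\frac12,\frac{s\rho}{16N}\Big\}\ge\frac\theta\rho .$$

The number of possible sets $S_x$ is at most $(eN/s)^s\le\rho^{3s}\le\rho^3n^{912\,\theta\ln\rho}$. Thus at least $n^{1-1000\,\theta\ln\rho}$ elements have the same set $S_x=S$. Keep only these elements.

For any two of them, $x\neq y$, we have $S\subseteq I_y$. Hence $b=\omega_x(S)$ lies in $[\theta/\rho,1/\rho]$. Let $\omega'_x$ be $\omega_x$ conditioned on the complement of $S$. Then

$$\omega'_x(I_y)\le\frac{1/\rho-b}{1-b}\le\frac{1-\theta}{\rho-\theta}\le\frac1{(1+\theta/2)\rho}.\qquad\square$$

**Theorem 5.** *There is an absolute constant $a>0$ with the following property. Let the target field be $\mathcal P_n^{\le t}$ with $t\ge2$, let $\beta\ge0$, and suppose that*

$$\Delta=\sqrt{\frac{\ln^3t}{K}}+\frac{K\ln t}{\sqrt t}+\frac{\beta K\ln^2t}{t}\le a .$$

*Then*
$$C_K(t,0)\le C_K(t,\beta)\le\big(1+O(\Delta)\big)\,C_K(t,0).$$

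**Proof.** Only the second inequality needs proof. For small $a$, the hypothesis forces $t$ to be large and $K\le\sqrt t$. Put $\eta=\Delta/\ln t$. Then

$$\delta\le4\eta,\qquad\eta\ge K/\sqrt t,\qquad\eta\sigma\ge\max\{\sqrt t,\ \beta\ln t\}.$$

Let $j=\lceil250\eta\sigma\rceil$. We have $j\le251\eta\sigma\le\sigma$ and $j\kappa/3\ge\eta\sigma/\ln t\ge\beta$.

Lemma 7 gives $P(\rho)\le C_K(t,0)$ for $\rho=(1-12\eta)\sigma$. Apply Lemma 8 with $\theta=1100\eta$. Its hypotheses hold because $\eta\sigma\ge\sqrt t$ and $\theta\ln\rho\le1100\Delta$. For small $a$,

$$(1+\theta/2)\rho\ge(1+503\eta)\sigma\ge\sigma+2j+1 .$$

Therefore $P(\sigma+2j+1)\le(1+O(\Delta))\,C_K(t,0)$.

By Lemma 5, it remains to estimate $E_j$. From (8) and $K^2/t\le\eta^2$ we obtain

$$\frac{E_j}{C_K(t,0)}=O\Big(\frac{K^2\ln t}{\eta t}+\eta\Big)=O(\eta\ln t)=O(\Delta).\qquad\square$$

In particular, (2) holds along all $t$ when $K/\ln^3t\to\infty$, $K=o(\sqrt t/\ln t)$ and $\beta=o(t/(K\ln^2t))$. The proof also shows that in this range $C_K(t,0)\sim P(t/K)$. To first order, the optimal constant then depends on $t$ and $K$ only through their ratio.

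### 4.4 Particular cases

The statements below hold for both target fields.

#### 4.4.1 Binary model ($K=1$)

Theorem 1(a) gives, for every $t$,

$$C_1(t,0)\le C_1(t,0+)\le C_1(t+3,0).$$

Thus $o(\ln n)$ lies never cost more than three additional target elements. Multiplying these inequalities, and using Lemma 1 and $C_1(t,0)\ge1/\ln2$, we obtain

$$\prod_{t\le\tau}\frac{C_1(t,0+)}{C_1(t,0)}=O(\tau^6).$$

Hence, for $0<\varepsilon\le1$, only $O(\varepsilon^{-1}\ln\tau)$ values $t\le\tau$ can have $C_1(t,0+)>(1+\varepsilon)C_1(t,0)$.

#### 4.4.2 Additive model ($K=\infty$)

For fixed $t$, the length $N_0^*$ has order $\ln n$. Theorem 2 therefore gives $C_\infty(t,0+)=C_\infty(t,0)$ for every $t$. If $L$ is also fixed, then

$$N_L^*=N_0^*+O_{t,L}(\ln\ln n).$$

So the correction for optimal algorithms is at most of the order found by Zhigljavsky (2010) for random ones. The same holds for any $K\ge t$, since (1) then involves no truncation.

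#### 4.4.3 Multiaccess channel ($K=2$)

By Theorem 4 with $\beta=1$, allowing $\ln n$ lies raises the optimal constant by more than a factor $1+\varepsilon$ for only $O(\varepsilon^{-2}\ln\tau\ln\ln\tau)$ values $t\in(\tau,2\tau]$.

For this model and for the binary one, we do not know whether $C_K(t,0+)=C_K(t,0)$ for an individual $t>K$. By Theorem 3, a proof valid for all $t$ would have to use some property of the complete target field.
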